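\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\setcitestyle{aysep={},citesep={;}}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries A Second-Moment Proof of the SigRank Null Limit through Paired Sign Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise comparisons can be screened for a common order by measuring their Hodge projection against what random edge directions would give. The SigRank test of Luo and Liu does this, and its large-graph calibration rests on a central limit theorem for a quadratic form in independent signs. We give a short, self-contained proof of that theorem. Reversing two signs at once yields an exact identity for the characteristic function, and summing it over pairs of edges leaves an error controlled directly by the operator norm of the kernel. The characteristic function is then within $2\delta|t|^3$ of the Gaussian one, where $\delta$ is the operator norm divided by the null standard deviation. Only second moments are computed. The proof needs no martingale limit theorem, Stein equation, Gaussian replacement, Khintchine inequality, or concentration estimate for a random variance. Complete tournaments show that the constant in the bound is within a factor of three of the best possible.
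\end{abstract}
\noindent\emph{Keywords: Pairwise ranking, Rademacher quadratic form, Central limit theorem}

\section{Introduction}

Pairwise comparisons of products, teams, or language models are commonly summarized by giving each object a score. HodgeRank obtains the scores by projecting the observed margins onto the space of score differences \citep{Jiang2011}. \citet{LuoLiu2026} turn this projection into a test, SigRank, by fixing the graph, weights, and absolute margins and randomizing the edge directions. Their calibration has an exact form and a Gaussian form. The exact form, their Theorem~2.4, follows from a standard counting argument. The analytic work lies in the Gaussian form, their Theorem~3.3, a central limit theorem (CLT) for the null distribution. That theorem is our subject. It asserts that
\[
 \frac{s^\top Ks}{\sigma}\Rightarrow N(0,1),
 \qquad \sigma^2=2\tr(K^2),
\]
when $s$ has independent fair signs and $K$ is a symmetric matrix with zero diagonal whose row norms and operator norm are $o(\sigma)$.

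Limit theorems of this type are classical, and three routes to them are well established. The martingale route reveals the signs in order and controls the increments and their conditional variance through fourth moments \citep{deJong1987}. The replacement route compares the signs with Gaussian variables, then diagonalizes the Gaussian form and applies a CLT for independent summands \citep{Rotar1973,GotzeTikhomirov1999,MOO2010}. The third route is Stein's method \citep{Chatterjee2008,NPR2010,ShaoZhang2019}. The shortest published treatment of the sign case that we know is Proposition~3.1 of \citet{Chatterjee2008}. It combines a general normal approximation theorem with a bound on the variance of $\norm{Ks}_2^2$ and Khintchine's inequality for the third moments of the coordinates of $Ks$. Luo and Liu place their proof in a supplement that we have not consulted, so our comparisons are with these published arguments.

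Our argument borrows two ideas. Deducing normality from an approximate differential equation for the characteristic function is the version of Stein's method due to \citet{Tikhomirov1980}. Integrating by parts a second time is familiar for Gaussian variables \citep{NourdinPeccati2010}. Relatedly, second derivatives and second differences govern normal approximation in second-order Poincar\'e inequalities \citep{Chatterjee2009,ERTZ2021}, where they serve to bound the variance of an auxiliary random variable. We apply the second difference to the characteristic function itself, and no such variance arises.

Our contribution is the resulting proof, which has three steps. First, reversing two signs gives an exact identity for each pair of edges. Second, summing against the kernel produces the Gaussian differential equation with a \emph{nonrandom} variance coefficient, and the operator norm bounds what remains. Third, we integrate the equation. We have not found this argument in the literature. We claim no novelty for the limit theorem.

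Section~\ref{sec:sigrank} recalls the statistic and its exact calibration. Section~\ref{sec:theory} states the limit theorem with an explicit bound, compares the proofs, and gives an example. Section~\ref{sec:discussion} discusses limitations. All proofs appear in the supplementary sections at the end of this article.

\section{SigRank}\label{sec:sigrank}

This section fixes notation, following \citet{LuoLiu2026}, and writes the statistic as a quadratic form.

\subsection{Hodge projection and the statistic}

Let $G=(V,E)$ be a connected comparison graph with $m$ oriented edges, possibly parallel. Let $B$ be its incidence matrix and $W=\diag(w_e)$ a matrix of positive weights, and put $\norm{y}_W^2=y^\top Wy$. For a nonzero flow $y\in\R^m$, the SigRank statistic is
\[
 T_G(y)=\frac{\norm{Py}_W^2}{\norm{y}_W^2},
 \qquad P=B(B^\top WB)^\dagger B^\top W,
\]
and $T_G(0)=1$. With $a_e=|y_e|$, the null hypothesis is
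\begin{equation}\label{eq:null}
 H_0:\qquad y_e=s_ea_e,\qquad
 s_e\overset{\mathrm{iid}}{\sim}\mathrm{Unif}\{-1,+1\}
 \quad\text{given }(a,G,W).
\end{equation}
Every probability and expectation below is conditional on $(a,G,W)$.

Set $D=\diag(\sqrt{w_e}\,a_e)$ and $A=\tr(D^2)$. The matrix $\Pi=W^{1/2}PW^{-1/2}$ is symmetric and idempotent, and $W^{1/2}y=Ds$. Therefore
\[
 Q:=A\,T_G(y)=\norm{\Pi Ds}_2^2=s^\top Hs,
 \qquad H=D\Pi D.
\]
Let $K=H-\diag(H)$. Since $s_e^2=1$ and the products $s_es_f$, $e<f$, are centered and orthonormal, the null mean $\mu$ and variance $\sigma^2$ of $Q$ satisfy
\begin{equation}\label{eq:moments}
 \mu=\tr(H),\qquad Q-\mu=s^\top Ks,\qquad
 \sigma^2=4\sum_{e<f}H_{ef}^2=2\tr(K^2).
\end{equation}

\subsection{Exact calibration}

Let $p_{\mathrm{exact}}$ be the fraction of the $2^m$ sign vectors whose statistic is at least the observed one. Let $p_{B_0}$ be the same fraction within an exchangeable list made up of the observed sign vector and $B_0$ simulated ones.

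\begin{theorem}[Finite-sample validity; Luo and Liu, Theorem 2.4]\label{thm:valid}
Under \eqref{eq:null}, $\Prob(p_{\mathrm{exact}}\le\alpha)\le\alpha$ and $\Prob(p_{B_0}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.
\end{theorem}

This is the usual guarantee for randomization tests \citep{HemerikGoeman2018}. Supplementary Section~\ref{sec:proof-valid} records the standard proof, so that both forms of the calibration are covered.

\section{Statistical properties}\label{sec:theory}

The two theorems of this section are proved in Supplementary Section~\ref{sec:proof-clt}.

\subsection{Asymptotics}

\begin{theorem}[Characteristic-function bound]\label{thm:cf}
Let $K$ be a nonzero real symmetric matrix with zero diagonal, and let $s$ have independent fair signs. Put
\[
 \sigma^2=2\tr(K^2),\qquad Z=\frac{s^\top Ks}{\sigma},\qquad
 \delta=\frac{\norm{K}_{\op}}{\sigma}.
\]
Then, for every $t\in\R$,
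\begin{equation}\label{eq:cf}
 \bigl|\E e^{itZ}-e^{-t^2/2}\bigr|\le 2\delta|t|^3 .
\end{equation}
\end{theorem}

The bound does not involve the number of edges. It applies to every graph and every choice of weights and magnitudes with $\sigma>0$, including those with tied pairs $a_e=0$.

\begin{theorem}[Null CLT; Luo and Liu, Theorem 3.3]\label{thm:clt}
Let $(a_n,G_n,W_n)$ be conditioning values with $\sigma_n>0$ for all large $n$ and
\begin{equation}\label{eq:op}
 \norm{K_n}_{\op}^2/\sigma_n^2\longrightarrow0 .
\end{equation}
Then, under \eqref{eq:null},
\[
 Z_n:=\frac{Q_n-\mu_n}{\sigma_n}
 =\frac{A_nT_{G_n}(y_n)-\tr(H_n)}{\sigma_n}\Rightarrow N(0,1).
\]
Moreover, $p_{\mathrm{CLT}}=1-\Phi(Z_n)$, with $\Phi$ the standard normal distribution function, satisfies $p_{\mathrm{CLT}}-p_{\mathrm{exact}}\to0$ uniformly over the observed signs.
\end{theorem}

The original statement also assumes $\max_e\sum_fK_{n,ef}^2/\sigma_n^2\to0$. This follows from \eqref{eq:op}, because no row of a matrix is longer than its operator norm. \citet{NPR2010} note the corresponding redundancy in de Jong's conditions. Theorem~\ref{thm:clt} thus has the full strength of the original.

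\subsection{Comparison with earlier proofs}

Write $M=K/\sigma$. An argument that changes one sign at a time leads to
\[
 \E(Ze^{itZ})=it\,\E\bigl(2\norm{Ms}_2^2\,e^{itZ}\bigr)
 +O\Bigl(t^2\sum_e\E|(Ms)_e|^3\Bigr).
\]
Even in this form, with the Stein equation removed, two estimates are still owed. One must show that the random variance $2\norm{Ms}_2^2$ concentrates at one, and that the third moments are negligible. With two reversals, the variance enters as the number $2\tr(M^2)=1$, and the only expectation to be evaluated is $\E\norm{Ms}_2^2$. Both estimates disappear. Table~\ref{tab:compare} lists what each route uses.

\begin{table}[h]
\centering\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Route & General results used & Moments to be estimated\\
\midrule
Martingale & Martingale CLT & Fourth moments of increments; variance of the conditional variance\\[3pt]
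Replacement & Spectral theorem; CLT for weighted chi-square sums & Third or fourth moments of linear forms in signs and Gaussians\\[3pt]
Stein & Bounds for the Stein equation; Khintchine's inequality & Variance of $\norm{Ms}_2^2$; third moments of $(Ms)_e$\\[3pt]
Paired reversals & L\'evy's continuity theorem & $\E\norm{Ms}_2^2=\tr(M^2)$\\
\bottomrule
\end{tabularx}
\caption{Ingredients of four proofs of Theorem~\ref{thm:clt}.}
\label{tab:compare}
\end{table}

\subsection{An illustrative example}

\begin{example}[Complete tournaments]\label{ex:complete}
Take one binary comparison of unit weight for each pair among $n\ge4$ objects. Supplementary Section~\ref{sec:proof-example} shows that
\begin{equation}\label{eq:example}
 \delta^2=\frac{n-2}{2n(n-1)},\qquad
 \E Z^3=4\delta\,\frac{n-4}{n-2}.
\end{equation}
The error in \eqref{eq:cf} is therefore at most $\sqrt{2/n}\,|t|^3$. Here $T_G$ is an affine function of the number of circular triads \citep{LuoLiu2026}, so we recover the normal limit of \citet{Moran1947}. As $t\to0$, the left side of \eqref{eq:cf} equals $|\E Z^3|\,|t|^3/6+O(t^4)$. Letting $n$ grow shows that the constant $2$ cannot be replaced by any number below $2/3$.
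\end{example}

\section{Discussion}\label{sec:discussion}

The proof relies on two features of the problem. The mixed second difference of a quadratic form involves a single matrix entry, and the exponential converts this additive relation into a product. The product structure lets the operator norm control the whole sum over pairs at once.

The argument is designed for the limit theorem under the sign null. It uses $s_e^2=1$, whereas the classical results also cover other independent variables. Nor does \eqref{eq:cf} by itself give a Kolmogorov error of order $\delta$. For that finer estimate, see Theorem~3.1 of \citet{ShaoZhang2019}.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\bigskip
\begin{center}\Large\bfseries Supplementary materials\end{center}

\section{Proof of the null limit}\label{sec:proof-clt}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
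Let $M=K/\sigma$, so that $Z=s^\top Ms$, $|M_{ef}|\le\norm{M}_{\op}=\delta$, and
\[
 \E\norm{Ms}_2^2=\sum_{e,f}M_{ef}^2=\tfrac12 .
\]
Fix $t$, and put $U=e^{itZ}$ and $\varphi(t)=\E U$. A superscript $e$ on a function of $s$ means that it is evaluated with $s_e$ reversed.

\smallskip\noindent\emph{Step 1: reverse two signs.}
Since $M$ is symmetric with zero diagonal, for $e\ne f$,
\begin{equation}\label{eq:flips}
 Z-Z^e=4s_e(Ms)_e,\qquad
 Z-Z^e-Z^f+Z^{ef}=8M_{ef}s_es_f .
\end{equation}
Define the complex vector $v$ by $v_e=s_e(1-U^e/U)$. The second identity gives $U^eU^f/U=U^{ef}\exp(-8itM_{ef}s_es_f)$, and hence
\[
 Uv_ev_f=s_es_f\bigl\{U-U^e-U^f+U^{ef}\exp(-8itM_{ef}s_es_f)\bigr\}.
\]
Take expectations and undo the reversals term by term. Reversals preserve the law of $s$, and $s_es_f$ changes sign under either one but not under both. Thus
\begin{equation}\label{eq:key}
 \E(Uv_ev_f)=\E\bigl[s_es_fU\{3+\exp(-8itM_{ef}s_es_f)\}\bigr].
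\end{equation}

\smallskip\noindent\emph{Step 2: sum over pairs.}
Multiply \eqref{eq:key} by $M_{ef}$ and sum over ordered pairs $e\ne f$. Using $|e^{ix}-1-ix|\le x^2/2$, $(s_es_f)^2=1$, and $|U|=1$, we obtain
\begin{equation}\label{eq:sum}
 \E(U\,v^\top Mv)=4\,\E(ZU)-4it\varphi(t)+R,
 \qquad |R|\le32t^2\sum_{e,f}|M_{ef}|^3\le16\delta t^2 .
\end{equation}
The first identity in \eqref{eq:flips} and $|1-e^{ix}|\le|x|$ give $|v_e|\le4|t|\,|(Ms)_e|$. A real matrix has the same operator norm on complex vectors as on real ones, so
\begin{equation}\label{eq:opbound}
 |\E(U\,v^\top Mv)|\le\delta\,\E\norm{v}_2^2
 \le16\delta t^2\,\E\norm{Ms}_2^2=8\delta t^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: integrate.}
Expectations are finite sums, so $\varphi'(t)=i\,\E(ZU)$. By \eqref{eq:sum} and \eqref{eq:opbound}, $|\varphi'(t)+t\varphi(t)|\le6\delta t^2$ for every $t$. Since $\varphi(0)=1$,
\[
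 \bigl|\varphi(t)-e^{-t^2/2}\bigr|
 =\Bigl|\int_0^te^{(r^2-t^2)/2}\{\varphi'(r)+r\varphi(r)\}\,\mathrm dr\Bigr|
 \le2\delta|t|^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By \eqref{eq:moments}, \eqref{eq:cf}, and \eqref{eq:op}, $\E e^{itZ_n}\to e^{-t^2/2}$ for every $t$. L\'evy's continuity theorem gives $Z_n\Rightarrow N(0,1)$. Weak convergence to a continuous distribution function is uniform, so $\sup_z|\Prob(Z_n\ge z)-1+\Phi(z)|\to0$. At the observed value $z$ of $Z_n$, this difference is $p_{\mathrm{exact}}-p_{\mathrm{CLT}}$.
\end{proof}

\section{Proof of finite-sample validity}\label{sec:proof-valid}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Given numbers $x_1,\dots,x_N$, let $p_j=\#\{k:x_k\ge x_j\}/N$ and $J=\{j:p_j\le\alpha\}$. Then $|J|\le\alpha N$: if $J$ is nonempty and $j\in J$ has the smallest $x_j$, then $|J|\le Np_j\le\alpha N$. For $p_{\mathrm{exact}}$, apply this to the statistics of the $2^m$ equally likely sign vectors. For $p_{B_0}$, apply it to the $N=B_0+1$ listed statistics, where exchangeability gives $\Prob(p_{B_0}\le\alpha)=\E|J|/N\le\alpha$.
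\end{proof}

\section{Calculation for complete tournaments}\label{sec:proof-example}

In Example~\ref{ex:complete}, $H=\Pi=BB^\top/n$ has rank $n-1$ and diagonal entries $2/n$. Thus $K$ has eigenvalue $1-2/n$ with multiplicity $n-1$ and eigenvalue $-2/n$ with multiplicity $(n-1)(n-2)/2$. For $n\ge4$,
\[
 \norm{K}_{\op}=\frac{n-2}{n},\qquad
 \tr(K^2)=\frac{(n-1)(n-2)}{n},\qquad
 \tr(K^3)=\frac{n-4}{n}\tr(K^2).
\]
A product of three factors $s_es_f$ with $e\ne f$ has nonzero mean only when the three index pairs form a triangle. Hence $\E(s^\top Ks)^3=8\tr(K^3)$, and \eqref{eq:example} follows from $\sigma^2=2\tr(K^2)$.

\end{document}
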